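# Undecidability and the Order of Commitments in Bayesian Persuasion with Partially Informed Senders

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially informed senders who signal in a fixed sequence may commit to their experiments in a different order. Su and Subramanian asked when this order changes payoffs, and called for a general algorithm for optimal commitments. We study both questions in finite games. Signal sets are finite but not bounded in advance, best responses are exact, and a sender's indifference is resolved in favor of earlier committers.

We classify every commitment order, for any number of senders. Let $d$ be the last position in the order at which a sender is immediately followed by one who signals earlier, with $d=0$ if there is none. Whether the first committer's optimal payoff exceeds a given number is decidable if $d=0$, equivalent to the halting problem if $d=1$, and $\Sigma^1_{d-1}$-complete if $d\ge2$. These lower bounds use general utilities, real probabilities, and a receiver who breaks ties by a fixed ranking.

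For two senders, undecidability also holds with Su and Subramanian's state-matching receiver and their tie-breaking rule. There is a fixed game, with state-dependent sender utilities, in which no algorithm can tell from the prior whether the commitment order matters.

## 1. Introduction

Commitment makes Bayesian persuasion a tractable problem. A single sender needs only a few signals, and a linear program finds her optimal experiment [2]. When several senders commit and signal one after another, backward induction applies [4, 5].

Su and Subramanian [1] pointed out that the order of commitments need not be the order of signals. A sender who signals second may commit first, and can use her commitment as a threat. They gave sufficient conditions, and separate necessary conditions, for the order to affect payoffs. They left open the design of a general algorithm for optimal commitments.

We show that such an algorithm exists for exactly one commitment order, the one that agrees with the signalling order. For every other order we determine how unsolvable the problem is.

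### 1.1 Motivating Example

**Example.** A regulator evaluates a device using a bench test (sender 1), then a field trial (sender 2), then a production audit (sender 3). Each party has its own information and interests. Each registers a protocol in advance, and the protocol may depend on the results of earlier stages. The regulator chooses who registers first, and would like to predict the outcome of each choice.

If the field trial is registered after the bench test, it answers one known protocol. If it is registered before, it must anticipate every protocol the bench laboratory could file in reply. This imposes a continuum of incentive constraints on a single experiment, and the usual bound on the number of signals is lost. In the model of Section 2, the worst-case consequences are as follows.

| Order of registration | Does the first party's optimal payoff exceed a given number? |
|---|---|
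| 123 | decidable |
| 213, 312 | $\Sigma^0_1$-complete (the halting problem) |
| 132, 231, 321 | $\Sigma^1_1$-complete (beyond the arithmetical hierarchy) |

***Contributions.*** Both results assume exact best responses, resolve senders' indifference in favor of earlier committers, and place no advance bound on the relevant signal sets.

1. In the two-sender model of [1], it is undecidable whether the order matters (Theorem 1). This holds for fixed partitions and fixed state-dependent sender utilities, with only the prior varying. Hence no effectively checkable condition is both necessary and sufficient.
2. For any number of senders, the position of the last descent of the commitment order determines the exact complexity of the optimal-commitment problem (Theorem 2). The lower bounds allow a general receiver with a fixed tie-breaking ranking. They hold even when the optimal payoff is promised to be 0 or 1.

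### 1.2 Literature Review

Gentzkow and Kamenica [3] study simultaneous senders. Au and Kawai [6], Koessler, Laclau and Tomala [7], and Teja, Ghalme and Gujar [9] study simultaneous senders who control separate pieces of information. Equilibria in such models can involve infinitely many signals [6]. Koessler, Laclau, Renault and Tomala [8] compare timing protocols for two opposed designers.

Li and Norman [4] and Wu [5] solve sequential persuasion when the two orders agree. Our decidability proof adapts their backward induction to partial information. The closest computational work is by Hossain et al. [10]. For given finite signal sets, they prove that best responses are NP-hard and that simultaneous equilibria are PPAD-hard under some tie-breaking rules. With the signal sets given, these problems remain decidable.

Several of our tools are classical. We use Minsky's counter machines and prime-power coding [11], piecewise affine simulation of machines [12], and Tarski's quantifier elimination [15]. Successive leaders play the role of alternating quantifiers in Jeroslow's work on multilevel linear programs [13]. Undecidable games whose moves are integers are surveyed in [14]; there the winning condition performs the computation. Here payoffs are finite tables, and the computation must be carried by an experiment.

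## 2. Problem Formulation

There are senders $S_1,\dots,S_m$ and a receiver. The state space $\Theta$ and action space $A$ are finite. The prior $p$ and the utilities $U_k(\theta,a)$ and $U_R(\theta,a)$ are rational. Sender $S_k$ observes the cell of a partition $\mathcal I_k$ that contains the state.

All our hard instances satisfy the following condition, which collects Assumptions 1–4 of [1]. The upper bounds do not need it.

**Assumption 1.** Each $|\mathcal I_k|<|\Theta|$, no sender's partition refines another's, and the partitions jointly determine the state.

### 2.1 Procedure of the game

A commitment order is a permutation $\pi$ of $1,\dots,m$. Write $P_i=S_{\pi_i}$.

1. $P_1,\dots,P_m$ publicly commit, in this order.
2. Nature draws the state.
3. $S_1,\dots,S_m$ send public signals $\omega_1,\dots,\omega_m$, in this order.
4. The receiver acts.

### 2.2 Receiver's best response

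The receiver maximizes her posterior expected utility. Her tie-breaking rule is part of the game. She first favors the senders on a given, possibly empty, list, in the listed order. She then follows a fixed ranking of actions.

### 2.3 Assumption on commitments

Signals are labelled by positive integers. A commitment of $S_k$ specifies real probabilities $\Gamma_k(\omega_k\mid I_k,\omega_1,\dots,\omega_{k-1})$. It has a finite *size* $\ell$, chosen by the sender. This means that it sends only labels up to $\ell$, and depends on each earlier label $\omega_j$ only through $\min(\omega_j,\ell)$.

The **basic model** is the two-sender model of [1], which has these additional features.

- The receiver guesses the state, earning 1 if she is right and 0 otherwise. Ties favor $S_1$ and then $S_2$.
- $S_1$ has $|\mathcal I_1|$ labels. As in the formulation of [1], no bound is imposed on $S_2$.
- When $S_1$ commits second, her commitment must be *admissible*: no permutation of her labels would raise $S_2$'s payoff.

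### 2.4 Objectives of senders

For a complete profile $h$, let $E_{m+1}(h)=\{h\}$. If $h$ lists commitments of $P_1,\dots,P_{i-1}$, let $E_i(h)$ be the set of profiles that maximize $P_i$'s expected payoff in
$$\bigcup_\Gamma E_{i+1}(h,\Gamma).$$

A *play* is an element of $\bigcup_\Gamma E_2(\Gamma)$, and an *equilibrium* is an element of $E_1$. The *value* $V_\pi$ is the supremum of $P_1$'s payoff over plays, with $\sup\emptyset=-\infty$.

For two senders these are the programs of [1, Section 2.4], with the leader selecting among the follower's best responses. The order *matters* if the two orders have different sets of equilibrium payoff profiles.

## 3. When the Commitment Order Matters: Two Senders

Let $K\subseteq\mathbb N$ be the halting set of the universal counter machine fixed in Appendix A.1. It is $\Sigma^0_1$-complete.

**Theorem 1.** *In the basic model there are a fixed state space, fixed partitions satisfying Assumption 1, fixed state-dependent sender utilities, and a computable sequence of full-support rational priors $p_n$ with the following properties. Equilibria exist under both orders, and:*

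1. *When $S_1$ commits first, $S_2$'s equilibrium payoff is at most 1.*
2. *If $n\in K$ and $S_2$ commits first, her equilibrium payoff is at least 2.*
3. *If $n\notin K$, the two orders have exactly the same equilibria.*

The proof is in Appendices A.1 and A.2. Sender $S_2$ earns a bonus when $S_1$ pools two particular cells of her partition. But $S_1$ has a continuum of other uses for one of these cells. Each use checks that a list of machine steps, encoded in $S_2$'s likelihood ratios, is consistent. To deter all of them, $S_2$'s experiment must contain a complete halting computation. If there is none, the senders' payoffs coincide in every play and the order is irrelevant.

The proof also applies without the admissibility requirement. Moreover, $S_2$ attains her optimum with a commitment that ignores $\omega_1$. So the senders' equilibrium payoffs are unchanged if she is confined, when committing first, to the permutation-free commitments of [1, Definition 1].

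**Corollary 1.** *In this game, given a rational prior:*

1. *No algorithm decides whether the order matters.*
2. *No algorithm approximates $S_2$'s value from committing first to within $1/3$.*
3. *No computable function of the prior bounds the number of signals she needs to come within $1/2$ of that value.*

The first two parts are immediate. For the third, the existence of a play that uses a given number of signals and pays $S_2$ more than 1 is a first-order statement about real numbers. It is decidable [15], so a computable bound would decide $K$.

## 4. General Results on the Commitment Order

**Definition 1.** The *last descent* of $\pi$ is $d(\pi)=\max\{i:\pi_i>\pi_{i+1}\}$, with $d(\pi)=0$ for the identity.

For a fixed order $\pi$, let $\mathrm{Value}(\pi)$ be the problem of deciding whether $V_\pi>\alpha$, given a game and a rational $\alpha$. The restrictions of the basic model are not imposed here.

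A set of integers is $\Sigma^1_k$ if it is defined by $k$ alternating quantifiers over functions $\mathbb N\to\mathbb N$, the first existential, followed by an arithmetical condition. Completeness refers to computable many-one reductions.

**Theorem 2.** *For every number of senders and every order $\pi$, with $d=d(\pi)$, the problem $\mathrm{Value}(\pi)$ is*

1. *decidable if $d=0$;*
2. *$\Sigma^0_1$-complete if $d=1$;*
3. *$\Sigma^1_{d-1}$-complete if $d\ge2$.*

*If $d=0$, an equilibrium with algebraic probabilities can be computed whenever an equilibrium exists.*

*The upper bounds hold for all the tie-breaking rules of Section 2.2. The lower bounds hold for games with independent private information, state-dependent utilities, and a fixed tie-breaking ranking, in which an equilibrium exists and $V_\pi\in\{0,1\}$.*

The proof is in Appendices A.3 and A.4. The senders after the last descent commit in signalling order. They need boundedly many signals and can be eliminated by backward induction.

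At the descent, $P_d$ commits before $P_{d+1}$ but signals after her. She can therefore be made to exhibit a finite computation, which $P_{d+1}$ checks. Each earlier committer supplies an infinite input to this computation through the digits of a posterior probability. This adds one function quantifier, wherever she stands in the signalling order.

## 5. Discussion

### 5.1 Five senders and the axioms of set theory

**Corollary 2.** *There is a finite rational five-sender game, of the kind used in Theorem 2, in which $S_5$'s equilibrium payoffs under the orders $12345$ and $54321$ differ if and only if every real number is constructible. If ZFC is consistent, it neither proves nor refutes that these payoffs differ.*

The proof is in Appendix A.5. With at most four senders, the statement $V_\pi>\alpha$ is $\Sigma^1_2$, so forcing cannot change it, by Shoenfield's absoluteness theorem [17]. Five is thus the least number of senders for which forcing can change the value.

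### 5.2 Approximate best responses

For two senders, any positive tolerance in the follower's optimality permits an algorithm.

**Proposition 1.** *Consider two senders with utilities in $[-1,1]$. Suppose $S_2$ commits first, and $S_1$ has $|\mathcal I_1|$ labels and no admissibility requirement. Given a rational $\varepsilon>0$, one can compute commitments in which $S_1$ is within $\varepsilon$ of a best response and $S_2$ earns at least her value minus $\varepsilon$. The number of signals is polynomial in $|\Theta|$, $|A|$ and $1/\varepsilon$.*

The proof is in Appendix A.6. The computed payoff may be far above the exact value, so there is no conflict with Corollary 1.

### 5.3 Scope of the lower bounds

If all signal sets are capped in advance, quantifier elimination decides $\mathrm{Value}(\pi)$ for every order. Theorem 2 shows that no computable cap is without loss of generality unless the two orders agree.

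Our constructions use exact indifference, and those for $d\ge2$ use irrational probabilities. We do not know whether the levels $d\ge2$ are reached with a state-matching receiver. We also do not know whether Theorem 1 holds with state-independent sender utilities.

## Appendix A: Proofs

### A.1 Computations as production plans

Fix a two-counter machine with control states $Q$, starting state $q_0$ and halting state $q_h$. The instruction at each $q\ne q_h$ has one of two forms:

- increment counter $k$ and go to $q'$;
- if counter $k$ is zero go to $q''$, and otherwise decrement it and go to $q'$.

Let $K$ be the set of $n$ for which the machine halts from counters $(n,0)$. The machine can be chosen so that $K$ is $\Sigma^0_1$-complete [11]. By simulating a machine that counts its steps, we ensure that these runs never repeat a configuration. By duplicating control states, we ensure that $q',q''\ne q$.

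The *code* of counters $(a,b)$ is $2^{-a}3^{-b}$. Put $\rho_1=2$ and $\rho_2=3$. A *good* $j(v)$ has a kind $j\in J$ and a position $v>0$. The kinds are the elements of $Q$ and six auxiliary kinds $N,Z_1,Z_2,N',Z_1',Z_2'$. There are three groups of production rules, each with a parameter $v>0$.

- **Auxiliary rules:** $N(v)\to N'(v/2)$, $N(v)\to N'(v/3)$, $Z_1(v)\to Z_1'(v/3)$, $Z_2(v)\to Z_2'(v/2)$, and $j'(v)\to j(v)$ for $j\in\{N,Z_1,Z_2\}$.
- **Instruction rules:** an increment gives $q(v)\to\frac12q'(v/\rho_k)$. A conditional gives both $q(v)+Z_k(v)\to\frac12q''(v)$ and $q(v/\rho_k)+N(v)\to\frac12q'(v)$.
- **Disposal rules:** $j(v)\to0$ for $j\in\{N,Z_1,Z_2,q_h\}$.

There are four *supplies*: one unit each of $N(1)$, $Z_1(1)$ and $Z_2(1)$, and $1/(4n+6)$ units of $q_0(2^{-n})$.

Each kind $j$ occurs at most once in a rule $e$. Let $c_{je}$ be its coefficient, negative for inputs, and let $a_{je}v$ be its position. If it does not occur, put $c_{je}=0$ and $a_{je}=1$.

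A *plan* is a finite list of applications $(e,\lambda,v)$ of rules, with intensities $\lambda>0$. Its excess of kind $j$ is the signed measure
$$D_j=(\text{supply of kind }j)+\sum_{(e,\lambda,v)}\lambda c_{je}\,\delta_{a_{je}v}.$$

**Lemma 1.** *(a) If $n\in K$, some plan has all $D_j=0$, all parameters at most 1, and total intensity at most 1 for each rule.*

*(b) If a plan satisfies $\int\min(v,r)\,dD_j(v)=0$ for all $j$ and all $r\in(0,2)$, then $n\in K$.*

*Proof.* (a) Carry out step $i=0,1,\dots$ of the run with intensity $2^{-i}/(4n+6)$, and dispose of the final good. If step $i$ needs an auxiliary good, make it from a supply by at most $2(n+i)$ applications of the same intensity. The total intensity is at most
$$\frac1{4n+6}\sum_{i\ge0}2^{-i}\bigl(2(n+i)+1\bigr)=1.$$
In particular, the auxiliary supplies suffice. Dispose of what remains of them.

(b) Taking right derivatives gives $D_j((r,\infty))=0$ for $0<r<2$. Hence $D_j$ vanishes on $(0,2)$, and $D_j([2,\infty))=0$.

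Sum the last equality over the auxiliary kinds. Supplies contribute nothing. Each application contributes a nonpositive amount, because auxiliary rules preserve quantity and never increase position. So every application contributes zero. It follows that instructions consume auxiliary goods only below 2. It also follows that an auxiliary application with output below 2 has input below 2.

Trace backwards an auxiliary good consumed by an instruction. Its position stays below 2 and at least doubles every two steps, so the trace ends at a supply. Thus an instruction consumes $N(v)$ only if $v$ is a code. It consumes $Z_k(v)$ only if $v$ is a code with counter $k$ equal to zero.

The initial configuration is supplied. Whenever a non-halting configuration of the run is supplied or produced, it must be consumed. By the previous paragraph, any application that consumes it produces its true successor. The plan is finite and the run has no repetitions, so the run halts. ∎

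### A.2 Proof of Theorem 1

**States and prior.** States are certain pairs (row, column). Sender $S_1$ sees the row and $S_2$ sees the column. The set $X$ of rows consists of $0$, $\star$, and the *test rows* $i=(j,\sigma)\in J\times\{\pm1\}$.

The set $Y$ of columns is divided into *blocks*, one for each rule and each supply. A rule $e$ has two columns, $e'$ and $e''$. A supply $e$, consisting of $\mu_e$ units at position $v_e$, has one column, denoted by both $e'$ and $e''$. For a supply, put $a_{je}=1$ for all $j$, and let $c_{je}$ be 1 for its own kind and 0 otherwise.

The table lists the states and their probabilities, with $i=(j,\sigma)$ and a normalizing constant $\kappa$.

| Block | $(0,e'')$ | $(\star,e'')$ | $(i,e')$ | $(i,e'')$ |
|---|---|---|---|---|
| rule | $\kappa$ | $2\kappa$ | $3\kappa/a_{je}$ | $3\kappa/2$ |
| supply | $\kappa\mu_ev_e$ | $2\kappa\mu_ev_e$ | $3\kappa\mu_e$ | same state as $(i,e')$ |

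Assumption 1 holds. Every entry is at most $9\kappa$, so $p_n(\text{row }0)\ge\kappa\ge1/(9|\Theta|)$.

**Utilities.** Put $\gamma_{ie}=\sigma c_{je}a_{je}\in[-1,1]$. If the receiver's guess $g$ lies in row $\star$, let $U_1(\theta,g)=0$. Otherwise let
$$U_1(\theta,g)=\begin{cases}
\gamma_{ie}&\text{if }\{\theta,g\}=\{(0,e''),(i,e')\},\\
1&\text{if $\theta$ is in row 0 and $g$ is in a different block},\\
-1&\text{if $\theta$ and $g$ are in different test rows},\\
-(2|J|+1)&\text{if $\theta$ is in row }\star,\\
0&\text{otherwise.}
\end{cases}$$
Let
$$U_2(\theta,g)=U_1(\theta,g)+18|\Theta|\cdot\mathbf 1[\theta\text{ in row }0,\ g\text{ in row }\star].$$
Only the prior depends on $n$.

**Notation.** Identify a signal of $S_1$ with its likelihood vector $s\in[0,1]^X$. After each label $\omega$, sender $S_2$ runs an *experiment* $\tau_\omega$. This is a finite list of vectors $t\in[0,1]^Y$ that sum to the all-ones vector.

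At $(s,t)$, state $(x,y)$ has mass $M(x,y)=p_n(x,y)s_xt_y$. Let $\varphi(s,t)$ be the largest value of $\sum_\theta M(\theta)U_1(\theta,g)$ over guesses $g$ of maximal mass. The same formula defines $\varphi$ for all nonnegative vectors. It is upper semicontinuous and positively homogeneous in each argument. Pairs of total mass zero contribute nothing, and we ignore them.

Put $W(s,\tau)=\sum_{t\in\tau}\varphi(s,t)$. Then $S_1$'s payoff is $\sum_\omega W(s^\omega,\tau_\omega)$. Finally, let
$$\mathcal T=\{s\in[0,1]^X:s_0=1,\ s_\star=0\}.$$

**Claim 1.** *If $2s_\star\ge s_0$, then $\varphi(s,t)\le0$ for all $t$. If $2s_\star<s_0$, the guess is never in row $\star$, and some $\tilde s\in\mathcal T$ satisfies $\varphi(s,t)\le s_0\varphi(\tilde s,t)$ for all $t$.*

*Proof.* Let $M_0$ be the mass of row 0. That row contributes at most $M_0$. A test row contributes positively only when the guess is in row 0. It then does so through one state, whose mass is at most that of the guess. So the positive terms total at most $(2|J|+1)M_0$. If $2s_\star\ge s_0$, row $\star$ has mass at least $M_0$, which proves the first statement.

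If $2s_\star<s_0$, each state $(\star,e'')$ is beaten by $(0,e'')$. Divide $s$ by $s_0$ and set $s_\star=0$. This preserves the maximal states and removes a penalty.

If some test coordinate now exceeds 1, scale all test coordinates down by a common factor until the largest is 1. Both before and after this step, each $(0,e'')$ is beaten by some $(i,e'')$. So the maximal states are unchanged and lie in test rows. The contribution of row 0 is unchanged, and the penalties shrink. ∎

**Claim 2.** *If $n\in K$, some experiment $\tau$ has $W(s,\tau)\le0$ for all $s$. If $n\notin K$, every experiment $\tau$ has $W(s,\tau)>0$ for some $s\in\mathcal T$. For every $n$, the fully revealing experiment has the latter property.*

*Proof.* An experiment defines a plan. For each signal $t$ and rule $e$ with $t_{e'},t_{e''}>0$, apply $e$ with intensity $t_{e'}$ and parameter $t_{e''}/t_{e'}$. Put
$$k_{ie}(s,t)=\gamma_{ie}\min\{M(0,e''),M(i,e')\}.$$
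The likelihoods in each supply column sum to 1. So, for $i=(j,\sigma)$, the table gives
$$\sum_{t\in\tau}\sum_e k_{ie}(s,t)=\kappa\sigma\int\min(s_0v,3s_i)\,dD_j(v).\tag{1}$$

Take $s_0=1$ and $s_i=r/3$ with $0<r<2$, and set all other coordinates to zero. In a rule block, $(i,e'')$ is beaten by $(0,e'')$. The guess is therefore $(0,e'')$ or $(i,e')$ for some block $e$, and
$$\varphi(s,t)=k_{ie}(s,t)+\sum_{f\ne e}M(0,f'')\ \ge\ \sum_f k_{if}(s,t).$$
If $n\notin K$, Lemma 1(b) provides $j,\sigma,r$ that make (1) positive. For the fully revealing experiment the plan is empty, so $D_N=\delta_1$, and again (1) can be made positive.

Now let $n\in K$, and take the plan of Lemma 1(a). For each application $(e,\lambda,v)$, use a signal with $t_{e'}=\lambda$, $t_{e''}=\lambda v$, and all other coordinates zero. The column sums are at most 1. Complete the experiment with signals supported on single columns. Then (1) vanishes for all $s$ and $i$.

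By Claim 1 we may assume $2s_\star<s_0$. It suffices to show that $\varphi(s,t)\le\sum_i k_{ie}(s,t)$ for each signal $t$, where $e$ is the block supporting $t$.

- If $t_{e'}=0$, the right side is zero and no term of $\varphi$ is positive.
- If $t_{e'}>0$, then $t_{e''}\le t_{e'}$, so the guess is $(0,e'')$ or some $(i,e')$. In the first case, $\varphi\le\sum_i\gamma_{ie}M(i,e')=\sum_ik_{ie}$. In the second,
$$\varphi\le k_{ie}-\sum_{i'\ne i}M(i',e')\le\sum_{i'}k_{i'e}.\qquad∎$$

Call $\Gamma_1$ *guarded* if each of its signals with $s_0>0$ has $2s_\star<s_0$. Under a guarded commitment, the two senders have equal payoffs whatever $S_2$ does. Define
$$w(\Gamma_2)=\sup_{\omega,\ s\in\mathcal T}W(s,\tau_\omega).$$
The signal that reveals row 0 shows that $w(\Gamma_2)\ge0$.

**Claim 3.** *Against $\Gamma_2$, sender $S_1$ earns at most $w(\Gamma_2)$. Every best response, with or without the admissibility requirement, earns exactly $w(\Gamma_2)$. If $w(\Gamma_2)>0$, every best response is guarded.*

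*Proof.* By Claim 1, her payoff is at most $w(\Gamma_2)$ times the sum of $s_0$ over her signals with $2s_\star<s_0$. This sum is at most 1, with equality exactly for guarded commitments.

Conversely, fix $\omega$ and $s\in\mathcal T$. She can send $s$ under label $\omega$, and use the other $|X|-1$ labels to reveal the rows $x\ne0$ with their remaining probabilities. These other signals earn zero. The commitment is guarded under every labelling. So the labelling best for her is also best for $S_2$, and is admissible. It earns at least $W(s,\tau_\omega)$. ∎

**Comparison of the orders.** Let $W^*$ be the supremum of $W(s,\tau)$ over $s\in\mathcal T$ and all experiments. Carathéodory's theorem for cones, applied to the vectors $(t,\varphi(s,t))$, shows that $|Y|+1$ signals suffice. Upper semicontinuity then shows that the supremum is attained.

By Claim 3 and its proof, $W^*$ is the maximum of $S_1$'s payoff over all profiles, and it is attained with a $\Gamma_2$ that ignores $\omega_1$. Claim 2 and $U_1\le1$ give $0<W^*\le1$. Let $\mathcal O$ be the set of profiles attaining $W^*$. By Claim 3, all of them are guarded.

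*Suppose $S_1$ commits first.* In a profile from $\mathcal O$, sender $S_2$ is best responding, because her payoff equals $S_1$'s after any deviation. So the equilibria are exactly $\mathcal O$. This proves part 1.

*Suppose $S_2$ commits first and $n\notin K$.* By Claims 2 and 3, every play is guarded. It therefore pays both senders the same amount, at most $W^*$. Every profile in $\mathcal O$ is admissible and is a play. So the equilibria are again exactly $\mathcal O$. This proves part 3.

*Suppose $S_2$ commits first and $n\in K$.* Let her run the experiment of Claim 2 after every label. Then every $\Gamma_1$ is admissible and earns at most zero. Pooling rows $0$ and $\star$, while revealing each test row, earns $S_1$ zero and is a best response. It gives $S_2$ the payoff
$$B=18|\Theta|\,p_n(\text{row }0)\ge2.$$
A play in which $S_1$ earns a positive amount is guarded, and gives $S_2$ at most 1. Any other play gives her at most $B$. So an equilibrium exists and pays her $B$. This proves part 2. ∎

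### A.3 Proof of Theorem 2: upper bounds

Fix commitments of $P_1,\dots,P_d$ with a common size $\ell$, taking $\ell=1$ if $d=0$. Call these senders *committed* and the others *free*. The free senders commit in signalling order.

**Lemma 2.** *From the game and $\ell$, one can compute a first-order formula over the reals, in the fixed commitments and $u\in\mathbb R^{m+1}$, stating that $u$ is the payoff profile of an element of $E_{d+1}$.*

*Proof.* We use a product property. Suppose each player's choice splits into finitely many independent components, and payoffs add across components. Then each set $E_i$ is the product of the corresponding sets for the components. This follows by backward induction, since the maximizers of a sum over a product are the tuples of maximizers. Histories of probability zero may be ignored.

Consider a signal history $(\omega_1,\dots,\omega_{k-1})$. Let $\bar\omega$ be the history with its labels truncated at $\ell$. Let $z(\theta)$ be the joint probability of the history and the state $\theta$. Consider the game in which the free senders of index at least $k$ choose their behavior after this history, with payoffs weighted by $z$. Its set $F_k(\bar\omega,z)$ of equilibrium payoff profiles satisfies the following recursion.

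The set $F_{m+1}(\bar\omega,z)$ is the single profile determined by the receiver's action. An experiment $(t^\omega)_\omega$ of $S_k$ leads, by the product property, to the Minkowski sum
$$\sum_\omega F_{k+1}\bigl((\bar\omega,\min(\omega,\ell)),\,z\cdot t^\omega\bigr),\tag{2}$$
where $z\cdot t$ multiplies the mass of each state by its likelihood.

If $S_k$ is committed, $F_k$ is (2) for her given experiment. If she is free, she is the next to commit. In that case let $G_k$ be the union of (2) over all experiments. Then $F_k$ consists of the points of $G_k$ that maximize coordinate $k$.

By induction, $F_k(\bar\omega,\lambda z)=\lambda F_k(\bar\omega,z)$ for $\lambda>0$, and $F_k(\bar\omega,0)=\{0\}$. Hence
$$\{(t,u):t\ge0,\ u\in F_{k+1}((\bar\omega,\ell),z\cdot t)\}$$
is a cone, not necessarily convex, in dimension $|\mathcal I_k|+m+1$. By Carathéodory's theorem, any finite sum of its elements is a sum of at most that many elements. So $G_k$ is unchanged if we allow only $|\mathcal I_k|+m+1$ labels from $\ell$ upward. Every step of the recursion is now first-order, and $F_1(\emptyset,p)$ is the required set. ∎

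If $d=0$, the value is the supremum of the first coordinate on $G_1$. Quantifier elimination [15] decides whether it exceeds $\alpha$. If $F_1$ is nonempty, choosing algebraic witnesses down the recursion produces an equilibrium.

Let $d\ge1$. Write $\Gamma=(\Gamma^1,\dots,\Gamma^d)$ for commitments of $P_1,\dots,P_d$, including their sizes. Let $A_{d+1}(\Gamma,u)$ be the predicate of Lemma 2. For $i\le d$, define $A_i(\Gamma,u)$ as
$$A_{i+1}(\Gamma,u)\ \wedge\ \forall\tilde\Gamma,\tilde u\ \bigl[A_{i+1}(\tilde\Gamma,\tilde u)\Rightarrow\tilde u_{\pi_i}\le u_{\pi_i}\bigr],$$
where $\tilde\Gamma$ ranges over lists that agree with $\Gamma$ before position $i$. By the definition of the sets $E_i$,
$$V_\pi>\alpha\iff\exists\Gamma,u\ \bigl[A_2(\Gamma,u)\wedge u_{\pi_1}>\alpha\bigr].\tag{3}$$

For $d=1$, statement (3) says that a decidable sentence holds for some size. It is therefore $\Sigma^0_1$.

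For $d\ge2$, eliminate the real quantifiers in $A_d$ separately for each size. What remains is an integer quantifier followed by a computable Boolean combination of polynomial inequalities. So $A_d$ is arithmetical in its real arguments. By induction, $A_i$ is $\Pi^1_{d-i}$ for $i<d$. Thus (3) is $\Sigma^1_{d-1}$. ∎

### A.4 Proof of Theorem 2: lower bounds

Let $d\ge1$. Call $P_1,\dots,P_{d-1}$ the *choosers*, $P_d$ the *prover*, and $P_{d+1}$ the *verifier*. The verifier signals before the prover. All remaining senders get utility zero.

For $i\le d$, call $P_i$ an *ally* if $d-i$ is even, and an *opponent* otherwise. Let $Q_i$ be $\exists$ for allies and $\forall$ for opponents. Consider a sentence
$$\Phi:\qquad Q_1f_1\cdots Q_{d-1}f_{d-1}\ H(f_1,\dots,f_{d-1}),$$
where each $f_i$ ranges over functions $\mathbb N\to\mathbb N$, and $H$ says that a given oracle machine halts. We construct from $\Phi$ a game that has an equilibrium, in which the allies earn 1 and the opponents 0 if $\Phi$ is true. If $\Phi$ is false, these payoffs are reversed.

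This suffices. For $d=1$, deciding $\Phi$ is the halting problem. For $d\ge2$, we use Kleene's normal form [16]. It writes any $\Sigma^1_{d-1}$ statement, effectively, as $d-1$ alternating function quantifiers, one integer quantifier of the type opposite to the last of them, and a computable condition. For odd $d$, such a statement has the form $\Phi$, and $P_1$ is an ally. For even $d$, its negation has the form $\Phi$, and $P_1$ is an opponent. In both cases $V_\pi$ is 1 if the statement is true and 0 otherwise.

**Step 1: realizing payoffs.** Give $S_k$ an independent type $\theta_k$, uniform on $\{\pm1\}^{n_k}$, where $n_k\ge1$. The state is the profile of types, so Assumption 1 holds. The types remain independent given any signal history, because its likelihood factorizes.

Define the *message* of $S_k$ as $n_k\,|\mathbb E[\theta_k\mid\text{signals}]|$, with absolute values taken coordinatewise. It is determined once she has signalled.

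She can give her message any finitely supported law $\mu$ on $[0,1]^{n_k}$, independently of earlier signals. To do so, she sends signal $(y,\pm)$ with probability
$$\tfrac12\mu(y)\bigl(1\pm\langle y,\theta_k\rangle/n_k\bigr).\tag{4}$$

We may prescribe the senders' payoffs as arbitrary rational piecewise affine functions of the posterior, including discontinuous ones. To see this, choose rational linear functions $L_1,\dots,L_r$ of the posterior whose signs determine the pieces. Let the actions be the vectors $\sigma\in\{-1,0,1\}^r$, with expected receiver utility $\sum_i\sigma_iL_i$. Rank actions with more zeros higher. The receiver then chooses exactly the sign vector of the posterior. For that action, define each sender's utility in state $\theta$ by evaluating the corresponding affine function at the point mass on $\theta$.

**Step 2: the machine.** Each $x\in(0,1]$ has a unique binary expansion with infinitely many ones. The numbers of zeros before successive ones form a function $\mathbb N\to\mathbb N$, and every function arises in this way. Read its first value as a length minus one, and the remaining values as that many interleaved functions. Thus $x$ codes a nonempty finite list $\Lambda(x)$ of functions, and every such list has a code.

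Choose a counter machine that reads the digits of $x=(x_1,\dots,x_{d-1})$ and halts exactly when
$$Q_1f_1\in\Lambda(x_1)\ \cdots\ Q_{d-1}f_{d-1}\in\Lambda(x_{d-1})\quad H(f_1,\dots,f_{d-1}).$$
Such a machine exists because this condition is built from finitely many halting conditions by conjunction and disjunction.

Represent a configuration by a point $z\in(0,1]^D$ with the following coordinates:

- a rational code for the control state;
- $2^{-a}$ for each counter value $a$;
- a clock, initially 1;
- the unread remainder of each input;
- a permanent copy $\mathrm{in}(z)$ of the input $x$.

Let $C$ be the set of all points of $(0,1]^D$ with a valid control code. Define a rational piecewise affine map $\Psi:C\to C$ as follows.

At a non-halting control state, $\Psi$ executes the instruction and halves the clock. An increment halves the counter's coordinate $y$. A zero test checks whether $y=1$, and a decrement replaces $y$ by $\min(1,2y)$. Reading from a remainder $y$ returns digit 0 and remainder $2y$ if $y\le\frac12$. Otherwise it returns digit 1 and remainder $2y-1$.

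At the halting control state, $\Psi(z)$ is the initial configuration on input $\mathrm{in}(z)$.

Every halting run is a cycle of $\Psi$. Conversely, a cycle must visit the halting control state, since otherwise its clock decreases forever. It then contains an initial configuration, whose run reaches the halting state. Hence
$$\text{$x$ is a halting input}\iff\text{some periodic point $z$ has }\mathrm{in}(z)=x.\tag{5}$$

**Step 3: the game.** Each chooser has a one-dimensional message $x_i$, where we read 0 as 1. The prover's message is $(z,\varepsilon)\in\mathbb R^{D+1}$. It is *legal* if $z\in C$ and $0<\varepsilon\le1$. The verifier's message is $(b,r)\in\mathbb R\times\mathbb R^D$.

The verifier *accepts* if the posterior on her type is uniform. On acceptance, allies earn 1, opponents earn 0, and the verifier earns 0. Otherwise allies earn 0, opponents earn 1, and the verifier earns
$$\begin{cases}
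1&\text{if $(z,\varepsilon)$ is illegal},\\
\mathbf 1[\Psi(z)=r]-\mathbf 1[z=r]&\text{if it is legal and }b=1,\\
\varepsilon\,\mathbf 1[x=\mathrm{in}(r)]-\mathbf 1[\mathrm{in}(z)=\mathrm{in}(r)]&\text{if it is legal and }b\ne1.
\end{cases}$$

Step 1 realizes these payoffs. The senders who commit after the verifier are indifferent. So $E_{d+1}$ consists of the continuations that maximize her payoff.

A commitment has finite size. Hence chooser $i$'s commitment can produce only a finite set $X_i$ of messages, over all histories. After the first $i\le d-1$ commitments, consider the statement
$$Q_1f_1\in\Lambda(x_1)\cdots Q_if_i\in\Lambda(x_i)\ \ Q_{i+1}f_{i+1}\cdots Q_{d-1}f_{d-1}\ H.$$
Call the position *good* if this holds for every tuple in $X_1\times\dots\times X_i$, and *bad* if it fails for every such tuple. The initial position is good if $\Phi$ is true, and bad otherwise. It remains to prove the following claim.

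**Claim 4.** *At a good position, $E_{i+1}$ is nonempty and each of its profiles has acceptance probability 1. At a bad position, it is nonempty and each of its profiles has acceptance probability 0.*

**Step 4: all choosers have committed.** Let $i=d-1$ and $\mathcal X=\prod_j X_j$. When $d=1$, this set consists of the empty tuple.

*Good position.* Every input in $\mathcal X$ halts. Let the prover ignore earlier signals. She draws an input uniformly from $\mathcal X$, draws $z$ uniformly from its run, and sets $\varepsilon=1/|\mathcal X|$.

She signals after the verifier, so $z$ has this same law conditional on any history ending with the verifier's signal. The law is $\Psi$-invariant, so a message with $b=1$ earns the verifier zero. A message with $b\ne1$ earns zero if $\mathrm{in}(r)\notin\mathcal X$, and at most $\varepsilon-1/|\mathcal X|=0$ otherwise.

Always accepting is therefore optimal for the verifier. The prover attains her maximum payoff of 1, which proves the claim in this case.

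*Bad position.* No input in $\mathcal X$ halts. Take any continuation in which, after some history, an accepting signal has positive probability. We show that the verifier can strictly improve.

The likelihood of this signal does not depend on her type. By (4), she can replace it with two signals carrying any chosen nonzero message in $[0,1]^{D+1}$. Give them labels larger than the size of every commitment in the profile. All other senders treat these two labels alike. By independence of types, the conditional law $\nu$ of $(x,z,\varepsilon)$ is the same after either label, and does not depend on the chosen message. It has finite support. There are three cases.

- If illegal messages have positive probability under $\nu$, she chooses $b=1$ and $r=0$. She earns that probability.
- Otherwise, suppose the law of $z$ is not $\Psi$-invariant. Then some $r$ has $\nu(\Psi(z)=r)>\nu(z=r)$. She chooses this $r$ and $b=1$.
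- Otherwise, $\Psi$ permutes the finite support of $z$, so every $z$ in it is periodic. By (5), $\mathrm{in}(z)\notin\mathcal X$. She chooses $b=\frac12$, and $r$ such that $\mathrm{in}(r)$ is an atom of $x$. She earns $\mathbb E_\nu[\varepsilon\mathbf 1[x=\mathrm{in}(r)]]>0$.

In each case she replaces a zero payoff by a positive one and changes nothing else. So, whatever the prover's commitment, every element of $E_{d+1}$ has acceptance probability 0.

If the prover always sends an illegal message, the verifier can attain her maximum payoff of 1, so $E_{d+1}$ is nonempty. Hence $E_d$ is nonempty too.

**Step 5: the choosers.** We argue by backward induction on $i$. Suppose that $P_{i+1}$ is an allied chooser.

Restricting an existential quantifier to a list can only make the statement harder to satisfy. So every move of hers from a bad position leads to a bad position. The claim then follows from the induction hypothesis.

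Now suppose the position is good. Only finitely many tuples $(f_1,\dots,f_i)$ can be drawn from the lists coded by $X_1,\dots,X_i$. For each tuple that has a witness $f_{i+1}$ for the rest of the sentence, she selects one. She then sends, with probability 1, the code of a nonempty list containing all the selected witnesses. The resulting position is good. This move ignores earlier signals, so it is available wherever she stands in the signalling order. By induction, it gives her the maximum payoff of 1. So $E_{i+1}$ is nonempty, and all its profiles have acceptance probability 1.

For an opponent, exchange good with bad, and witnesses with counterexamples. This proves Claim 4 and Theorem 2. ∎

### A.5 Proof of Corollary 2

The statement that a nonconstructible real exists is $\Sigma^1_3$. By the theorems of Gödel and Cohen, it is independent of ZFC if ZFC is consistent [17]. Apply Appendix A.4 to this statement and the order $54321$, for which $d=4$. Sender $S_5$ is an opponent. She earns 1 if the statement is true and 0 otherwise, and this equivalence is proved in ZFC.

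Under the order $12345$, the verifier $S_1$ commits first. Her commitment fixes the payoffs of all other senders, so she may select any continuation. She attains her maximum payoff of 1 by never accepting and selecting an illegal message for the prover. Every equilibrium therefore has acceptance probability 0, and pays $S_5$ exactly 1. ∎

### A.6 Proof of Proposition 1

We sparsify experiments by sampling, in the spirit of [19]. Put $X=\mathcal I_1$ and $Y=\mathcal I_2$. Define $\varphi_k(s,t)$ and $W_k(s,\tau)$ as in Appendix A.2, using $S_k$'s utility and the receiver's action. We may assume $\varepsilon\le1$. Let $\delta=\varepsilon/(4|X|)$.

Given an experiment $\tau$, draw $t\in\tau$ with probability $\|t\|_1/|Y|$, and set $\hat t=|Y|\,t/\|t\|_1$. Then $\mathbb E\hat t$ is the all-ones vector, and $\mathbb E\varphi_k(s,\hat t)=W_k(s,\tau)$. These random quantities are bounded by $|Y|$ in absolute value.

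For fixed $t$, whether $\varphi_k(s,t)$ exceeds a given threshold is determined by the signs of $O(|A|^2)$ affine functions of $s$. So $q$ pairs of a signal and a threshold admit at most $O(q|A|^2)^{|X|}$ patterns as $s$ varies. The pseudo-dimension of the class $\{\varphi_k(s,\cdot)\}_s$ is therefore polynomial in $|X|$ and $|A|$.

For a uniformly bounded class, empirical means approximate expectations uniformly once the sample size reaches an explicit polynomial in the bound, the pseudo-dimension and the inverse error [18]. Hence, for a computable polynomial sample size $N$, some sample approximates every $W_k(s,\tau)$ and every coordinate of $\mathbb E\hat t$ to within $\delta/4$.

Divide the sampled vectors by $N(1+\delta/4)$. Their column sums then lie in $[1-\delta/2,1]$. Complete the experiment with at most $|Y|$ revealing signals. Every $W_k(s,\tau)$ has changed by at most $\delta$.

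Do this after each label of $S_1$. Both senders' payoffs change by at most $\varepsilon/4$, uniformly in $\Gamma_1$. So any play yields a profile with at most $N+|Y|$ signals per experiment, in which $S_1$ is $\varepsilon$-optimal and $S_2$ loses at most $\varepsilon/4$.

The profiles with this many signals in which $S_1$ is $\varepsilon$-optimal form a semialgebraic set. Quantifier elimination finds one whose payoff to $S_2$ is within $\varepsilon/2$ of the supremum over that set. ∎
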